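\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\vapep}{\textsc{Valued APEP}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\LB}{{\sf Card_{LB}}}
\newcommand{\supp}{\operatorname{supp}}

\title{Two Dichotomies for the Valued Authorization Policy Existence Problem over Hereditary Classes of User-Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
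The Valued Authorization Policy Existence Problem (\vapep) asks for a cheapest assignment of users to $k$ resources. Crampton, Eiben, Gutin, Karapetyan and Majumdar proved that it is fixed-parameter tractable (FPT) for user-independent constraints that are $t(k)$-wbounded, a condition which guarantees a small optimal policy. We locate the boundary of tractability for hereditary classes of user-independent constraints in two settings. Hardness is under non-uniform reductions.

If each constraint has a flat penalty, then wboundedness is also necessary: every hereditary class without it is W[1]-hard. If instead a single user has bounded influence on each penalty (before scaling), and the class contains cardinality lower bounds with linear penalties, then the criterion is convexity. The problem is FPT (non-uniformly, if arities are unbounded) when the penalties are periodically convex functions of the user profile, and W[1]-hard otherwise. The same criterion decides, with no complexity assumption, whether the cost of a user profile has a mixed integer formulation with $f(k)$ integer variables.

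As an application, a minimum-cost $\tau$-resilient extended plan of a workflow with user-independent constraints can be found in FPT time parameterized by the number of steps alone, with $\tau$ in the input.
\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that decides who may use which resource faces two kinds of requirement. Security rules, such as separation of duty, push it to grant few authorizations. Operational rules, such as surviving the absence of staff, push it to grant many. Berg\'e \emph{et al.}~\cite{BCGW} formalized the task of meeting both as the Authorization Policy Existence Problem (APEP). Crampton \emph{et al.}~\cite{CEGKM} attached costs to violations and obtained \vapep. The natural parameter is the number $k$ of resources.

For workflow satisfiability, it is enough for fixed-parameter tractability that the constraints ignore the identities of users~\cite{CCGGJ,CGK}. For \vapep\ it is not~\cite[Theorem~5]{CEGKM}. The main algorithm of~\cite{CEGKM} therefore also assumes that the constraints are \emph{$t$-wbounded}: any policy with more than $t$ authorizations can be pruned at no cost. This assumption fails when operational rules call for large policies. It leaves open which user-independent constraints make the problem tractable, and whether small solutions are the only possible reason.

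We answer these questions, in two settings, for \emph{hereditary} classes of constraints. These are the classes closed under fixing the assignment of a user, deleting a resource and merging two resources. No syntactic form is assumed. A class need not even be computable, so our reductions receive polynomial advice.

In the first setting each constraint is \emph{flat}: it has one price, paid if it is violated. An arbitrary nondecreasing function of the amount of violation, as permitted in~\cite{CEGKM}, is a sum of flat penalties. We prove a converse to the main theorem of~\cite{CEGKM}. A hereditary flat class is either $\cO(k2^k)$-wbounded, and hence FPT, or it is not $t(k)$-wbounded for any function $t$ and is W[1]-hard (Theorem~\ref{thm:flat}).

In the second setting penalties may grow with the violation. We assume \emph{bounded sensitivity}: before it is scaled by its price, a penalty changes by a bounded amount when one user is reassigned. We also assume that the class contains cardinality lower bounds with linear penalties, the simplest rules that call for large policies. We prove that \vapep\ is FPT if the class is \emph{periodically convex} and W[1]-hard otherwise (Theorem~\ref{thm:main}). Roughly, periodic convexity means that each penalty is a convex function of the user counts once small counts are fixed and large counts are confined to residue classes. If arities are unbounded, the algorithm must be told a threshold and a modulus for each arity.

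The core of the second result is a structure theorem for integer-valued Lipschitz functions (Theorem~\ref{thm:structure}). Either nonnegative combinations of them are strictly concave on arbitrarily long progressions in one fixed direction, or a single modulus makes all of them convex in all directions, away from the boundary. It also tells us which hereditary classes of bounded sensitivity have mixed integer formulations, in terms of user profiles, with $f(k)$ integer variables (Theorem~\ref{thm:mip}).

The tractable side contains the application that motivated the experiments in~\cite{CEGKM}. That paper introduced $\tau$-resilient extended plans for workflows, modelled them by a sufficient condition for separation-of-duty constraints, and left open whether they can be expressed exactly in APEP. We show that $\tau$-resiliency is itself a periodically convex constraint, for all user-independent workflow constraints. A cheapest $\tau$-resilient extended plan can thus be found in FPT time in $k$ alone (Theorem~\ref{thm:res}).

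Sections~\ref{sec:background} and~\ref{sec:classes} give definitions. Section~\ref{sec:alg} contains the algorithm, which is assembled from known tools, and Section~\ref{sec:structure} the structure theorem. The two dichotomies are proved in Sections~\ref{sec:hard} and~\ref{sec:flat}. Sections~\ref{sec:res} and~\ref{sec:mip} treat resiliency and formulations. We discuss earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}.

\section{Background}\label{sec:background}

We write $\N=\{0,1,\dots\}$, $[d]=\{1,\dots,d\}$, $a^+=\max(a,0)$ and $a^-=(-a)^+$, the last two coordinatewise for vectors. The $\ell_1$-norm is $|x|$, unit vectors are $e_i$, and a statement in square brackets denotes its truth value.

\subsection{Valued APEP}

An instance consists of a set $R$ of $k$ resources, a set $U$ of $n$ users, a set $C$ of weighted constraints $w_c:2^{U\times R}\to\N$, and a function $\omega:U\times 2^R\to\N$. Here $\omega(u,\emptyset)=0$, and $\omega(u,T')\le\omega(u,T)$ whenever $T'\subseteq T$. For a relation $A\subseteq U\times R$, let $A(u)$ be the resources of user $u$ and $A(r)$ the users of resource $r$. The relation is \emph{complete} if no $A(r)$ is empty. The task is to find a complete relation minimizing
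\[
w(A)=\sum_{u\in U}\omega(u,A(u))+w_C(A),\qquad\text{where } w_C(A)=\sum_{c\in C}w_c(A).
\]
The set $C$ is \emph{$t$-wbounded} if every complete $A$ with $|A|>t$ has a complete proper subset $A'$ with $w_C(A')\le w_C(A)$.

\subsection{User profiles}

Let $\cP(R)$ be the family of nonempty subsets of $R$. The \emph{profile} of $A$ is the vector $x\in\N^{\cP(R)}$ with $x_T=|\{u: A(u)=T\}|$. Users without resources are not recorded. A profile is \emph{complete} if it is the profile of a complete relation. A constraint is \emph{user-independent} if its weight is invariant under permutations of $U$, or equivalently depends only on the profile~\cite[Lemma~4]{CEGKM}.

\begin{theorem}[{\cite[Theorem~3]{CEGKM}}]\label{thm:old}
Instances whose constraints are user-independent and form a $t$-wbounded set can be solved in time $\cO^*\big(\binom{t+2^k-1}{t}\big)$.
\end{theorem}

\subsection{Parameterized complexity}

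A problem is FPT if it can be solved in time $f(k)$ times a polynomial in the input size; $\cO^*$ hides the polynomial. We reduce from \textsc{Multicolored Clique}, which is W[1]-hard with parameter $\kappa$~\cite{book}. Its input is a graph with vertex classes $V_1,\dots,V_\kappa$, and it asks for a clique meeting every class. Hardness of \vapep\ refers to deciding whether the optimum is at most a given number.

A problem is \emph{non-uniformly W[1]-hard} if the parameterized reduction may read an advice string of polynomial length that depends only on the number of vertices. Such a problem is not FPT unless \textsc{Multicolored Clique} has an FPT algorithm with polynomial advice.

\section{Classes of user-independent constraints}\label{sec:classes}

A \emph{type} of \emph{arity} $d$ is a function $g:\N^{\cP([d])}\to\N$. A constraint of type $g$ is specified by a \emph{scope} of $d$ distinct resources, identified with $[d]$, and a \emph{price} $p\in\N$. Its weight is $p\cdot g(y)$, where $y$ is the profile of the restriction of $A$ to the scope. For a class $\Gamma$ of types, \vapep$\ev\Gamma$ is the problem in which all constraints have types in $\Gamma$.

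Numbers are written in binary. Our algorithms only need to evaluate $\omega$ and the types, and we count an evaluation as one step. Our reductions output types of bounded arity as tables of $g(y)-g(0)$ for $|y|\le n$. Subtracting $g(0)$ shifts all weights equally, and we ignore this shift.

\begin{definition}
A class $\Gamma$ is \emph{hereditary} if the following holds. Let $g\in\Gamma$ have arity $d$, let $y\in\N^{\cP([d])}$, and let $B_1,\dots,B_{d'}$ be disjoint nonempty subsets of $[d]$. Put $B(T)=\bigcup_{i\in T}B_i$. Then $\Gamma$ contains the type of arity $d'$ given by
\[
x\mapsto g\Big(y+\sum_{T\in\cP([d'])}x_Te_{B(T)}\Big).
\]
\end{definition}

The vector $y$ describes users whose assignment has been fixed. For the remaining users, each $B_i$ is merged into one resource and the other resources are deleted. For example, fixing one user of $r$ turns ``at least $a$ users have $r$'' into ``at least $a-1$ users have $r$''.

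\begin{definition}
A class is \emph{flat} if its types take values in $\{0,1\}$. It has \emph{bounded sensitivity} if for each $d$ there is an $L$ such that its types of arity $d$ are \emph{$L$-Lipschitz}, that is, $|g(x+e_T)-g(x)|\le L$ for all $x$ and $T$.
\end{definition}

The penalties in~\cite{CEGKM} have the form $f(\mu)$, where $\mu\ge 0$ measures the violation and $f$ is nondecreasing with $f(0)=0$. Such a penalty is a nonnegative combination of the flat types $[\mu\ge j]$. If $f$ is convex, it is also a nonnegative combination of the types $(\mu-j)^+$, and these are $L$-Lipschitz when $\mu$ is. So rapidly growing penalties can be expressed in both settings. We call the unary types $(a-|A(r)|)^+$, $a\in\N$, the \emph{linear lower bounds}.

\begin{definition}
Let $h,q\ge1$ be integers. A function $g$ on $\N^m$ is \emph{$(h,q)$-convex} if
\[
g(x-qv)+g(x+qv)\ge 2g(x)
\]
for all $x\in\N^m$ and $v\in\Z^m$ such that $x_i\pm qv_i\ge h$ for every $i\in\supp v$. A class is \emph{periodically convex} if for each $d$ there are $h,q$ such that all its types of arity $d$ are $(h,q)$-convex.
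\end{definition}

The property survives increasing $h$ and replacing $q$ by a multiple. Convex functions of the profile are $(1,1)$-convex, and so are functions of its support. The cost $\lceil|A(r)|/2\rceil$ of licences sold in pairs is $(1,2)$-convex.

\section{Periodically convex constraints}\label{sec:alg}

We use two known tools.

\begin{theorem}[Veselov \emph{et al.}~\cite{VGZC}]\label{thm:vgzc}
Let $\Phi:\R^m\to\R$ be convex and given by an oracle that compares its values at integer points. Then $\Phi$ can be minimized over the integer points of a ball of radius $\rho$ with $2^{\cO(m^2\log m)}\log^{\cO(1)}\rho$ operations and oracle calls.
\end{theorem}

The second is due to Kouteck\'y, Lassota and Ligthart~\cite[Lemma~1]{KLL}, building on Powers and Reznick~\cite{PR}. We repeat their proof because we need a restricted domain.

\begin{lemma}\label{lem:jensen}
Let $P\subseteq\R^J$ be convex, with $|J|\le m$. Suppose $\Phi:P\cap\Z^J\to\R$ satisfies $\Phi(x-v)+\Phi(x+v)\ge2\Phi(x)$ whenever all three terms are defined. If an integer point $x$ is a convex combination $\sum\beta_iy_i$ of points of $P\cap2m\Z^J$, then $\Phi(x)\le\sum\beta_i\Phi(y_i)$.
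\end{lemma}

\begin{proof}
Minimizing the right-hand side over $\beta$ is a linear program, so we may assume that the $y_i$ are affinely independent. Subtract an affine function so that $\Phi(y_i)=0$ for all $i$. Suppose the maximum of $\Phi$ over the integer points of their simplex is positive. Let $z=\sum\gamma_iy_i$ be an extreme point of the convex hull of the maximizers. If two coefficients $\gamma_i,\gamma_j$ are at least $1/(2m)$, put $v=(y_i-y_j)/(2m)$. Otherwise some $\gamma_i\ge1/2$, and we put $v=y_i-z$. In both cases $v\ne0$ and $z\pm v$ are integer points of the simplex. Both must be maximizers, contradicting the choice of $z$.
\end{proof}

\begin{theorem}\label{thm:alg}
Given $h$ and $q$, an instance of \vapep\ whose types are all $(h,q)$-convex can be solved in time $\cO^*\big((h+q)^{2^k}2^{\cO(k4^k)}\big)$.
\end{theorem}

\begin{proof}
Let $m=2^k-1$. For a profile $x$ with $|x|\le n$, let $W(x)$ be the least weight of a relation with profile $x$. Then
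\[
W(x)=\Omega(x)+\sum_{c\in C}p_c\,g_c(\pi_cx).
\]
Here $(\pi_cx)_{T'}$ is the sum of $x_T$ over the sets $T$ that meet the scope of $c$ exactly in $T'$, and $\Omega(x)$ is the value of the transportation problem
\begin{equation}\label{eq:transport}
\min\Big\{\sum_{u,T}\omega(u,T)y_{u,T}\ :\ y\ge0,\ \sum_Ty_{u,T}\le1\ \ \forall u,\ \sum_uy_{u,T}=x_T\ \ \forall T\Big\}.
\end{equation}
This program has integral optima, so $W(x)$ and a relation attaining it are computable in time polynomial in $2^k$ and the input size. Its value is convex in $x$.

Put $q'=2mq$. A \emph{cell} is a set $x^0+q'\N^J$ with $J\subseteq\cP(R)$, where $h\le x^0_T<h+q'$ for $T\in J$ and $0\le x^0_T<h$ otherwise. The $(h+q')^m$ cells partition $\N^{\cP(R)}$. All points of a cell have the same support, so it suffices to minimize $W$ on each cell for which $x^0$ is a complete profile.

Fix such a cell. The function $\eta\mapsto W(x^0+q\eta)$ satisfies the hypothesis of Lemma~\ref{lem:jensen} on $\{\eta\in\R^J_{\ge0}:|x^0|+q|\eta|\le n\}$. Indeed, any coordinate of $\pi_cx$ that varies is at least $h$ and changes by multiples of $q$. Hence $\xi\mapsto W(x^0+q'\xi)$ agrees with its lower convex envelope. It is therefore the restriction of a maximum $\widetilde W$ of finitely many affine functions on $\R^J$.

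Let $D(\xi)$ be the maximum of $0$, the numbers $-\xi_T$, and $|x^0|+q'\sum_T\xi_T-n$. It vanishes at feasible integer points, is at least $1$ at the other integer points, and grows linearly. For large $M$, the convex function $\max(\widetilde W,MD)$ thus equals $W$ at feasible integer points and equals $MD>\max W$ at the others. Its values can be compared without knowing $M$ or $\widetilde W$. Theorem~\ref{thm:vgzc} finds its minimum.
\end{proof}

\section{Concave progressions}\label{sec:structure}

In this section $\cG$ is an arbitrary set of $L$-Lipschitz functions $\N^m\to\Z$, where $L\ge1$ is an integer.

\begin{definition}
A nonzero $v\in\Z^m$ is a \emph{concave direction} of $\cG$ if for every $N\ge2$ there are finitely many $g_i\in\cG$, points $x_i$ with $x_i,\,x_i+Nv\in\N^m$, and numbers $p_i\ge0$ such that $j\mapsto\sum_ip_i\,g_i(x_i+jv)$ is strictly concave on $\{0,\dots,N\}$.
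\end{definition}

We show that concave directions are the only obstruction to periodic convexity. We first obtain a modulus for each direction and then one modulus for all of them.

\begin{observation}\label{obs:rec}
Suppose a sequence with values in a set of size $a$ satisfies, throughout an interval, a linear recurrence of order $r$ whose first and last coefficients are nonzero. Then it has period $(a^r+r)!$ on that interval.
\end{observation}

\begin{proof}
A block of $r$ consecutive values determines both the next block and the previous one. If the interval holds more than $a^r$ blocks, two blocks at distance at most $a^r$ coincide, and that distance is a period. Otherwise the claim is vacuous.
\end{proof}

\begin{lemma}\label{lem:line}
Suppose $\cG$ has no concave direction. For every nonzero $v\in\Z^m$ there are positive integers $q_v$ and $h_v\ge q_v|v|$ such that
\begin{equation}\label{eq:dir}
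g(x-q_vv)+g(x+q_vv)\ge2g(x)
\end{equation}
for all $g\in\cG$ and all $x\in\N^m$ with $x_i\ge h_v$ for $i\in\supp v$.
\end{lemma}

\begin{proof}
Consider the sequences $f(z)=g(x+zv)$. They are $L'$-Lipschitz for $L'=L|v|$. Write $\Delta^2_sf(z)=f(z-s)-2f(z)+f(z+s)$.

Fix $s\ge1$. Since $sv$ is not a concave direction, the definition fails for some $N$. The vectors of $N-1$ consecutive second differences along progressions with difference $sv$ form a finite set of integer vectors. No nonnegative combination of them is negative in every entry. By linear programming duality, some nonzero vector in $\N^{N-1}$ has a nonnegative inner product with all of them. Deleting its leading and trailing zeros gives integers $\mu_0,\dots,\mu_r\ge0$, with $\mu_0,\mu_r>0$, such that
\begin{equation}\label{eq:kernel}
\sum_{i=0}^r\mu_i\,\Delta_s^2f(z+is)\ge0
\end{equation}
for every $f$ and every $z$ at distance at least $Ns$ from the ends of its domain. Call $\mu$ a \emph{kernel for step $s$}.

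Let $(\mu_0,\dots,\mu_r)$ be a kernel for step $1$ and put $K=4L'r\sum_i\mu_i+1$. Let $q_0$ be the period in Observation~\ref{obs:rec} for $2L'+1$ values and order $r+1$. Put $s=Kq_0$, let $(\mu'_0,\dots,\mu'_{r'})$ be a kernel for step $s$, and put $q_v=Q=(r'+2)s$. Choose $h_v$ so large that all uses of~\eqref{eq:kernel} below are far enough from the ends of the domain.

Suppose that $\Delta^2_Qf(0)<0$. The numbers $\delta(j)=\sum_i\mu_i\Delta_1^2f(j+i)$ are nonnegative integers. From the identity $\Delta_Q^2f(z)=\sum_{|j|<Q}(Q-|j|)\Delta_1^2f(z+j)$ we get
\[
\sum_{|j|<Q}(Q-|j|)\,\delta(j)=\sum_i\mu_i\,\Delta_Q^2f(i)<K,
\]
because $\Delta_Q^2f$ is $4L'$-Lipschitz. Hence $\delta(j)=0$ for $|j|\le Q-K$. This is a recurrence of order $r+1$ for the increments of $f$, with extreme coefficients $-\mu_0$ and $\mu_r$. So the increments have period $q_0$ on $[-(Q-K),Q-K]$.

It follows that $f$ is affine on the points $is$ with $|i|\le r'+1$. Subtract this affine function, which changes no second difference. Then $f(-Q)+f(Q)<0$. But~\eqref{eq:kernel} for step $s$ reads $\mu'_{r'}f(Q)\ge0$ at $z=s$, and $\mu'_0f(-Q)\ge0$ at $z=-(r'+1)s$. This is a contradiction.
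\end{proof}

The moduli $q_v$ may be unbounded, while the algorithm needs a common one. To obtain it we view the functions at a large scale, where they become polyhedral with finitely many possible slopes. This singles out finitely many directions. In those directions an exchange inequality holds with an error that tends to zero, and integrality removes the error.

\begin{lemma}\label{lem:uniform}
If $\cG$ satisfies the conclusion of Lemma~\ref{lem:line}, then there are $h,q$ such that every $g\in\cG$ is $(h,q)$-convex.
\end{lemma}

\begin{proof}
It suffices to find $h,q$ such that $g(x-qv)+g(x+qv)\ge2g(x)$ whenever \emph{all} coordinates of $x\pm qv$ are at least $h$. Indeed, for each nonempty $J\subseteq[m]$, the functions obtained from $\cG$ by fixing the coordinates outside $J$ in all possible ways also satisfy the hypothesis. We can then take the largest $h$ and a common multiple of the $q$ over all $J$.

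\medskip\noindent\emph{Step 1: limits are polyhedral.}
Take any $g_\ell\in\cG$, $c_\ell\in\N^m$ and integers $\lambda_\ell\to\infty$. By the Lipschitz condition and a diagonal argument, we can pass to a subsequence for which there is an $L$-Lipschitz function $G:\R^m_{\ge0}\to\R$ with
\begin{equation}\label{eq:limit}
\frac{g_\ell(y_\ell)-g_\ell(c_\ell)}{\lambda_\ell}\to G(\xi)\qquad\text{whenever } y_\ell\in c_\ell+\N^m\text{ and }\frac{y_\ell-c_\ell}{\lambda_\ell}\to\xi .
\end{equation}
Call any such $G$ a \emph{limit}. By~\eqref{eq:dir}, $G$ is convex on each segment of rational direction in the open orthant. By continuity it is convex.

Let $q_0$ be a common multiple of $q_{e_1},\dots,q_{e_m}$. Let $\xi$ be an interior point at which $G$ is differentiable, and take $y_\ell$ as in~\eqref{eq:limit}. For small $\varepsilon>0$ and large $\ell$, the sequence $j\mapsto g_\ell(y_\ell+jq_0e_i)$ is convex for $|j|\le\varepsilon\lambda_\ell$. Its increment from $j=0$ to $j=1$ therefore lies between its average increments over the left and right halves of this range. Letting $\ell\to\infty$ and then $\varepsilon\to0$ shows that this increment converges to $q_0\,\partial_iG(\xi)$. The increments are integers, so $\nabla G(\xi)$ lies in the finite set
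\[
P=q_0^{-1}\Z^m\cap[-L,L]^m .
\]
Points of differentiability are dense. Hence $G$ is the maximum of finitely many affine functions with gradients in $P$. The set $P$ does not depend on $G$.

\medskip\noindent\emph{Step 2: chambers.}
The hyperplanes $(p-p')^\perp$, for distinct $p,p'\in P$, divide $\R^m$ into finitely many closed rational cones, which we call \emph{chambers}. The coordinate hyperplanes are among these hyperplanes, so each chamber lies in an orthant. If $a$ and $c$ lie in the same chamber and $\xi,\xi+a+c\ge0$, then every limit satisfies
\begin{equation}\label{eq:super}
G(\xi+a)+G(\xi+c)\le G(\xi)+G(\xi+a+c).
\end{equation}
To see this, take affine pieces of $G$ that attain the maximum at $\xi+a$ and at $\xi+c$, with gradients $p$ and $p'$ respectively. Evaluate one piece at $\xi$ and the other at $\xi+a+c$, in both ways. This shows that the right side of~\eqref{eq:super} minus the left side is at least $-(p-p')\cdot a$, and also at least $(p-p')\cdot c$. One of these two numbers is nonnegative.

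By Gordan's lemma, the integer points of each chamber are the nonnegative integer combinations of finitely many nonzero integer vectors of that chamber. Let $V$ be the set of all these vectors. Let $q_1$ be a common multiple of the $q_v$, and $h$ the maximum of the $h_v$, over $v\in V$.

\medskip\noindent\emph{Step 3: an exact exchange inequality.}
We claim that there is an integer $\lambda_0\ge1$ with the following property. Let $a_1,\dots,a_s\in V$ be distinct vectors of one chamber. Let $\lambda\ge\lambda_0$ and $0\le\beta_2,\dots,\beta_s\le2\lambda$ be integers, and put
\[
a=q_1a_1,\qquad b=\lambda a+q_1\sum_{i\ge2}\beta_ia_i .
\]
Then, for every $g\in\cG$,
\begin{equation}\label{eq:exchange}
g(y+a)-g(y)\le g(y+b+a)-g(y+b)
\end{equation}
whenever all coordinates of $y$ and $y'=y+b+a$ are at least $h$.

Suppose not. Then there are counterexamples $g_\ell,y_\ell,b_\ell,\lambda_\ell$ with $\lambda_\ell\to\infty$. Let $c_\ell$ be the coordinatewise minimum of $y_\ell$ and $y'_\ell$. Pass to a subsequence in which $a_1,\dots,a_s$ are fixed, \eqref{eq:limit} holds, $(y_\ell-c_\ell)/\lambda_\ell\to\xi$, and $b_\ell/\lambda_\ell\to a+c$ with $c$ in the same chamber as the $a_i$.

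For $0\le j\le\lambda_\ell$, the points $y_\ell+ja$ and $y'_\ell-ja$ lie in the box spanned by $y_\ell$ and $y'_\ell$. By~\eqref{eq:dir}, $g_\ell$ is convex along both progressions. Therefore
\begin{align*}
g_\ell(y_\ell+a)-g_\ell(y_\ell)&\le\frac{g_\ell(y_\ell+\lambda_\ell a)-g_\ell(y_\ell)}{\lambda_\ell}\ \to\ G(\xi+a)-G(\xi),\\
g_\ell(y'_\ell)-g_\ell(y'_\ell-a)&\ge\frac{g_\ell(y'_\ell)-g_\ell(y'_\ell-\lambda_\ell a)}{\lambda_\ell}\ \to\ G(\xi+a+c)-G(\xi+c).
\end{align*}
By~\eqref{eq:super}, the first limit is at most the second. But in a counterexample the first left-hand side exceeds the second by at least $1$, since both are integers. This proves the claim.

\medskip\noindent\emph{Step 4: all directions.}
Put $q=\lambda_0q_1$. Suppose $v\ne0$ and all coordinates of $x\pm qv$ are at least $h$. Write $v=\sum_{i=1}^s\nu_ia_i$, with distinct $a_i\in V$ from one chamber and integers $\nu_1\ge\dots\ge\nu_s\ge1$. Put
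\[
v'=v-\nu_1a_1,\qquad\lambda=\lambda_0\nu_1,\qquad\beta_i=2\lambda_0\nu_i .
\]
Then $\lambda a=q(v-v')$ and $b=qv+qv'$. Sum~\eqref{eq:exchange} over $y=x-qv+ja$ for $0\le j<\lambda$. All points involved lie in the box spanned by $x\pm qv$, and the sum telescopes to
\[
g(x-qv')+g(x+qv')\le g(x-qv)+g(x+qv).
\]
By induction on $s$, the left-hand side is at least $2g(x)$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $\cG$ be a set of $L$-Lipschitz functions $\N^m\to\Z$. Exactly one of the following holds.
\begin{enumerate}
\item There are $h,q$ such that every member of $\cG$ is $(h,q)$-convex.
\item $\cG$ has a concave direction.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:line} and~\ref{lem:uniform}, at least one holds. Suppose the first does, and take $N=2(h+q)$. On each progression, the values at $j=h,\,h+q,\,h+2q$ satisfy the midpoint inequality. So no nonnegative combination is strictly concave.
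\end{proof}

\section{Constraints of bounded sensitivity}\label{sec:hard}

We now turn a concave direction into a reduction. The costs $\omega$ can supply any convex function of a count. Together with a strictly concave constraint they can express an arbitrary list of permitted counts. For $v\in\Z^{\cP([d])}$ and $0\le j\le N$, put
\[
x^N(j)=jv^++(N-j)v^-.
\]
We say that $v$ is \emph{covering} if the sets $T$ with $v_T\ne0$ cover $[d]$.

\begin{lemma}\label{lem:red}
Fix $d\ge1$, a covering vector $v$ and an integer $s\ge1$. Suppose that, for any requested $N$ and $n\ge N|v|$, we are given a table of polynomial size of an integer function $F$ on $\{x\in\N^{\cP([d])}:|x|\le n\}$ such that
\begin{equation}\label{eq:concave}
F(x^N(j-1))-2F(x^N(j))+F(x^N(j+1))\le-2\qquad(0<j<N).
\end{equation}
Then \textsc{Multicolored Clique} has a parameterized reduction to \vapep\ in which $N$ and $n$ are polynomially bounded and every constraint is a copy of $F$ or a linear lower bound. In a yes-instance, the weight bound is met by a complete relation in which every $|A(r)|$ is a multiple of $s$.
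\end{lemma}

\begin{proof}
Let the vertex set be $[\nu]$, with classes $V_1,\dots,V_\kappa$ and $\kappa\le\nu$. Give vertex $a$ the label $\sigma(a)=s(a+2\nu a^2)$ and put $N=2\sigma(\nu)$. For $a\ne b$, the sum $\sigma(a)+\sigma(b)$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$. Introduce variables $z_i$ and $z_{ij}$ for $i<j$, with lists
\[
Z(z_i)=\sigma(V_i),\qquad Z(z_{ij})=\{N-\sigma(a)-\sigma(b): a\in V_i,\ b\in V_j,\ ab\text{ an edge}\}.
\]
The lists consist of multiples of $s$ strictly between $0$ and $N$. A multicolored clique exists if and only if the equations $z_i+z_j+z_{ij}=N$ have a solution from the lists.

\emph{Users and resources.} Each variable $z$ has a \emph{main group} of $N$ users and, for each $T\in\cP([d])$, a further $|v_T|$ \emph{side groups} of $N$ users each. The resources are a resource $r_0$, a copy $R_z$ of $[d]$ for each variable, and a set $E$ of \emph{tests}, one for each equation and one for each side group. Thus $k=\cO(\kappa^2)$.

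Each user has an \emph{on-set} and an \emph{off-set}. Both contain $r_0$, and their other elements are as follows.
\begin{itemize}
\item For a main user of $z$, the on-set contains the tests of the equations involving $z$. The off-set contains the tests of all side groups of $z$.
\item For a user in a side group belonging to $z$ and $T$, the on-set contains the test of that group. The copy of $T$ in $R_z$ is added to the on-set if $v_T>0$ and to the off-set if $v_T<0$.
\end{itemize}
Call $A$ \emph{regular} if every user has its on-set or its off-set and every test has exactly $N$ users. In a regular relation, let the value of $z$ be the number of its main users that are on. The tests then say that each side group of $z$ has the same number of users on, and that the equations hold. So the profile on $R_z$ is $x^N(z)$. Conversely, a solution from the lists gives a regular relation, with any choice of which users are on. This relation is complete because $v$ is covering, and every $|A(r)|$ is a multiple of $s$.

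\emph{Lists.} By~\eqref{eq:concave}, the function $\psi_z(j)=[j\notin Z(z)]-F(x^N(j))$ is convex on $\{0,\dots,N\}$. Put $c(u)=\psi_z(j)-\psi_z(j-1)$ if $u$ is the $j$th main user of $z$, and $c(u)=0$ for side users. Define
\[
H(A)=\sum_z\big(\psi_z(0)+F(\text{profile of $A$ on }R_z)\big)+\sum_{u\text{ has its on-set}}c(u).
\]
The costs $c$ are nondecreasing within each main group. So for regular $A$, the value $H(A)$ is at least the number of variables outside their lists. Equality holds when the main users that are on come first in their groups.

\emph{Weights.} From the table, compute an integer $M$ that exceeds all $|c(u)|$ and all $|H(A)|$. Put
\[
\omega(u,T)=2M|T|+M|T\cap E|-M[T\text{ is the on- or off-set of }u]+c(u)[T\text{ is the on-set of }u].
\]
The last two terms together lie in $(-2M,0]$, so $\omega$ is monotone, and $\omega(u,\emptyset)=0$. The constraints are $F$ on each $R_z$, the penalty $2M(n-|A(r)|)^+$ on each resource $r$, and the penalty $2M(N-|A(e)|)^+$ on each test $e$. Let $b(A)$ be the number of users that have neither of their two sets. Adding up gives
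\[
w(A)=K+M\Big(b(A)+\sum_{e\in E}\big||A(e)|-N\big|\Big)+H(A),
\]
where $K=2Mkn+M|E|N-Mn-\sum_z\psi_z(0)$. Every irregular relation has weight greater than $K$. Hence a complete relation of weight at most $K$ exists if and only if the clique does.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\Gamma$ be hereditary, of bounded sensitivity and not periodically convex. Then there are $d$ and a covering vector $v$ such that, for every $N\ge2$, inequality~\eqref{eq:concave} holds for some $F=\sum_ip_ig_i$. The sum has fewer than $N$ terms, the $g_i\in\Gamma$ have arity $d$, and the $p_i\in\N$ have $\cO(N\log N)$ bits.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:structure}, the types of some arity have a concave direction $v$. Given $N$, take $g_i$ and $x_i$ from the definition. Since $x_i\ge Nv^-$, heredity lets us replace $g_i(x)$ by $g_i(x_i-Nv^-+x)$. All progressions then become $x^N(0),\dots,x^N(N)$. Deleting the resources that lie in no set of $\supp v$ makes $v$ covering.

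Now~\eqref{eq:concave} is a feasible system of $N-1$ linear inequalities in the variables $p_i\ge0$, with integer coefficients bounded independently of $N$. Take a basic solution and multiply it by the absolute value of the basis determinant.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a hereditary class of bounded sensitivity that contains the linear lower bounds.
\begin{enumerate}
\item If $\Gamma$ is periodically convex, then \vapep$\ev\Gamma$ is FPT. The algorithm needs only a pair $(h,q)$ valid for arities up to $k$, so it is uniform if $\Gamma$ has bounded arity.
\item Otherwise \vapep$\ev\Gamma$ is non-uniformly W[1]-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:alg}. For the second, apply Lemma~\ref{lem:red} with $s=1$. The advice consists of the prices and tables from Lemma~\ref{lem:witness}, for the values $N$ and $n$ that arise from each $\kappa\le\nu$. The tables have polynomial size because the arity is fixed and the types are uniformly Lipschitz.
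\end{proof}

For example, fix a real $\alpha>0$ and take the linear lower bounds together with the unary types $z\mapsto\lfloor\alpha(z+a)\rfloor$, $a\in\N$. For rational $\alpha$ this class is periodically convex, so the problem is FPT. For irrational $\alpha$ it is non-uniformly W[1]-hard: convexity along multiples of $q$ would make the bounded integer increments eventually constant, and thus equal to $\alpha q$.

Crampton \emph{et al.}~\cite[Corollary~1]{CEGKM} proved that their six standard families of constraints are FPT in $k+\tau$, where $\tau$ is the largest threshold of a lower bound. Two of the families are flat and require $A(r)\ne A(r')$ or $A(r)\cap A(r')\ne\emptyset$. The other four apply a nondecreasing function $f_c$ to $|A(r)|-a$, to $a-|A(r)|$ (the family $\LB$), to $|A(r)\cap A(r')|$, or to $\max(|A(r)\setminus A(r')|,|A(r')\setminus A(r)|)$. Whether $\tau$ is needed depends on the shape of $f_c$.

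\begin{corollary}\label{cor:standard}
If all $f_c$ are convex, \vapep\ with the six standard families is FPT in $k$ alone. With arbitrary nondecreasing $f_c$, already \vapep$\ev\LB$ is W[1]-hard in $k$, under ordinary reductions.
\end{corollary}

\begin{proof}
The two flat families depend only on the support of the profile. With convex $f_c$, the other four are convex. So all are $(1,1)$-convex and Theorem~\ref{thm:alg} applies. For hardness, use Lemma~\ref{lem:red} with $d=v=s=1$ and $F(z)=n^2-z^2$, which is an increasing function of $n-z$ for $0\le z\le n$.
\end{proof}

\section{Flat constraints}\label{sec:flat}

Here we do not assume that any particular constraint is present. We show that a flat class which is not wbounded can imitate the constraints used in Corollary~\ref{cor:standard}, at least on a residue class.

Let $\cF$ be a set of sequences $\N\to\{0,1\}$ closed under the shift $f\mapsto f(\cdot+1)$. An \emph{$\cF$-sum} is a nonnegative rational combination of members of $\cF$ and of the function $z\mapsto z$, plus a rational constant of either sign.

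\begin{lemma}\label{lem:flat}
Suppose there are no $h,q\ge1$ such that $f(z)\le f(z+q)$ for all $f\in\cF$ and $z\ge h$. Then there is an $s\ge1$ with the following property. For every $n$ and every nonincreasing $\varphi:\{0,\dots,n\}\to\Z$, some $\cF$-sum is at least $\varphi$ on $\{0,\dots,n\}$ and equals $\varphi$ at the multiples of $s$.
\end{lemma}

\begin{proof}
If, for every $n$, the members of $\cF$ and the constants generate all of $\Q^{\{0,\dots,n\}}$ as a cone, take $s=1$. Otherwise Farkas' lemma gives a nonzero integer vector $(\nu_0,\dots,\nu_r)$ with sum zero such that $\sum_i\nu_if(z+i)\ge0$ for all $f\in\cF$ and $z\in\N$. The total of these nonnegative integers over any interval of values $z$ is at most $r\sum_i|\nu_i|$, so only boundedly many of them are nonzero. By Observation~\ref{obs:rec}, there are $q_0$ and $B$ such that each $f\in\cF$ has at most $B$ \emph{breaks}, meaning positions $z$ with $f(z)\ne f(z+q_0)$.

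\medskip\noindent\emph{Step 1: a limit sequence.}
Call $f:\Z\to\{0,1\}$ a \emph{limit sequence} if each of its finite windows occurs in a member of $\cF$. It has at most $B$ breaks. So on $q_0\Z$ it has a constant value $c_-$ far to the left and a constant value $c_+$ far to the right. We claim that some limit sequence is nonconstant on $q_0\Z$ and has $c_-\ge c_+$.

Suppose not, so that every limit sequence is constant on $q_0\Z$ or has $(c_-,c_+)=(0,1)$. By hypothesis, for each $\ell\ge1$ there are $f_\ell\in\cF$ and $z_\ell\ge\ell$ with $f_\ell(z_\ell)=1$ and $f_\ell(z_\ell+\ell q_0)=0$. Mark these two positions and all breaks in $z_\ell+q_0\Z$ between them. Pass to a subsequence in which the number of marks is constant, each gap between consecutive marks is constant or tends to infinity, and the shifts of $f_\ell$ centred at each mark converge pointwise.

The constant gaps group the marks into at least two clusters, each giving a limit sequence. The first takes the value $1$ on $q_0\Z$, so it has $c_+=1$. The value $c_-$ of each later cluster equals $c_+$ of its predecessor. By induction, all later clusters are constantly $1$ on $q_0\Z$. But the last one takes the value $0$ there. This proves the claim, and we fix such a limit sequence $f$.

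\medskip\noindent\emph{Step 2: enforcing a residue class.}
Call a function on $\Z$ \emph{available} if each of its finite windows, moved to start at $0$, agrees with an $\cF$-sum. Limit sequences are available, and availability is preserved by shifts and nonnegative rational combinations. Call $s$ \emph{enforceable} if, on each finite interval, some available function is zero at the multiples of $s$ and positive elsewhere.

For a rational function $\gamma$ on $\Z$ with period $p$, put
\[
\gamma^*(z)=\sum_{j=0}^{p-1}\big(\gamma(z+j)-\gamma(j)\big)^2=2\sum_{j=0}^{p-1}\gamma(j)^2-2\sum_{j=0}^{p-1}\gamma(j)\gamma(z+j).
\]
Since $\sum_{j=0}^{p-1}\gamma(z+j)$ is constant, $\gamma^*$ is a \emph{nonnegative} combination of shifts of $\gamma$ plus a constant. It is zero at the periods of $\gamma$ and positive elsewhere.

Let $\alpha$ and $\beta$ be the $q_0$-periodic sequences that agree with $f$ far to the left and far to the right. Both are available. Their least common period $q_1$ divides $q_0$, and $\alpha^*+\beta^*$ shows that $q_1$ is enforceable.

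The sequence $u(j)=f(jq_1)$ is nonconstant, equals $c_-$ far to the left and equals $c_+$ far to the right. Its increments $u'(j)=u(j+1)-u(j)$ are supported on an interval of, say, $b$ integers. Put $p=2b$ and define $\gamma$ by $\gamma(0)=0$ and
\[
\gamma(j+1)-\gamma(j)=\frac{c_--c_+}{p}+\sum_{i\in\Z}u'(j+ip).
\]
These increments have period $p$ and sum to zero over a period, so $\gamma$ has period $p$. The last sum is not identically zero, but vanishes at $p/2$ consecutive values of $j$. Hence $p$ is the least period of $\gamma$.

On any finite interval, $\gamma$ is a finite sum of shifts of $u$, plus a nonnegative multiple of $j$, plus a constant. This is where we use $c_-\ge c_+$. Consequently, on any finite part of $q_1\Z$, the function $z\mapsto\gamma^*(z/q_1)$ agrees with an available function. Adding a large multiple of $\alpha^*+\beta^*$ shows that $s=pq_1$ is enforceable.

\medskip\noindent\emph{Step 3: realizing $\varphi$.}
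For a suitable $j_0$, the sequence $j\mapsto u(j_0+jp)$ is a single step from $1$ down to $0$ if $c_->c_+$, and is constant except at exactly one position if $c_-=c_+$. In either case its shifts and the constants generate, as a cone, every nonincreasing function on a finite interval. So some available function equals $\varphi$ at the multiples of $s$ in $\{0,\dots,n\}$. Add a large multiple of a function enforcing $s$.
\end{proof}

\begin{theorem}\label{thm:flat}
Let $\Gamma$ be a hereditary flat class. Exactly one of the following holds.
\begin{enumerate}
\item Every set of constraints from $\Gamma$ on $k$ resources is $\cO(k2^k)$-wbounded, and \vapep$\ev\Gamma$ can be solved in time $\cO^*(2^{\cO(k2^k)})$. The constants depend only on $\Gamma$.
\item There is no $t$ such that all sets of constraints from $\Gamma$ on a single resource are $t$-wbounded, and \vapep$\ev\Gamma$ is non-uniformly W[1]-hard.
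\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cF$ be the set of unary types in $\Gamma$. It is closed under shifts.

Suppose first that there are $h,q\ge1$ with $f(z)\le f(z+q)$ for all $f\in\cF$ and $z\ge h$. Let $A$ be complete with $|A|>k2^k(h+q)$. Then more than $h+q$ users have the same nonempty set $T$. Remove all authorizations of $q$ of them. The relation remains complete. A constraint whose scope misses $T$ is unaffected. If a constraint has type $g$ and its scope meets $T$ in $T'$, then every function $z\mapsto g(y+ze_{T'})$ lies in $\cF$ by heredity, so its weight does not increase. This proves wboundedness, and Theorem~\ref{thm:old} gives the running time.

Otherwise take $s$ from Lemma~\ref{lem:flat}. For a positive multiple $n$ of $s$, apply the lemma to $\varphi(z)=[z<n]$. The resulting $\cF$-sum is smaller at $n$ than at every $z<n$, and this remains true when its linear term is dropped. After clearing denominators, we have a set of constraints on one resource that is not $(n-1)$-wbounded.

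For hardness, apply Lemma~\ref{lem:red} with this $s$, with $d=v=1$ and with $F(z)=n^2-z^2$. The total constraint weight is $\sum_r\varphi_r(|A(r)|)$, where each $\varphi_r$ is nonincreasing. Replace each $\varphi_r$ by an $\cF$-sum from Lemma~\ref{lem:flat}. No relation becomes cheaper, and relations in which all $|A(r)|$ are multiples of $s$ keep their weight. So the answer is unchanged. Move the linear terms into $\omega$, move the constants into the weight bound, and clear denominators. The result is an instance of \vapep$\ev\Gamma$.

It remains to bound the advice. Each $\varphi_r$ is a constant plus a nonnegative combination of the functions $[z<a]$, $a\in[n]$. So the advice need only give an $\cF$-sum for each of these. Such a sum solves a linear system with $n+1$ rows and integer entries of absolute value at most $n$. A basic solution has at most $n+1$ terms and polynomially many bits.
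\end{proof}

\section{Resiliency in workflows}\label{sec:res}

A workflow consists of a set $S$ of $k$ steps, a set $U$ of users, an authorization relation $\hat A\subseteq U\times S$, and constraints on plans $\pi:S\to U$. We assume that the constraints can be checked in polynomial time and are user-independent. Whether $\pi$ satisfies them then depends only on the partition of $S$ that it induces.

We regard an \emph{extended plan} as a relation $A\subseteq\hat A$. Following~\cite[Section~7]{CEGKM}, it is \emph{$\tau$-resilient} if, after the removal of any set of at most $\tau$ users, it still contains a plan satisfying the constraints. We give it a weight $w(A)$ as in \vapep, with $R=S$.

\begin{theorem}\label{thm:res}
Suppose we are given a workflow with user-independent constraints, an integer $\tau\ge0$, and a weight $w$ whose constraint types are $(h,q)$-convex for fixed $h$ and $q$. In FPT time parameterized by $k$, one can find a $\tau$-resilient extended plan of minimum weight or decide that none exists.
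\end{theorem}

This covers arbitrary monotone costs for individual users, as well as the cost $|A(R)|^2$ on the number of users involved that is used in~\cite{CEGKM}.

\begin{proof}
List the partitions of $S$ induced by plans that satisfy the constraints. Call $y\in\N^{\cP(S)}$ \emph{blocked} if, in a relation with profile $y$, no listed partition can have its blocks assigned to distinct users whose sets contain them. This property is preserved by decreasing $y$. A plan involves at most $k$ users, so $y$ is blocked if and only if its coordinatewise minimum with $k$ is. The set $\mathcal B$ of blocked vectors in $\{0,\dots,k\}^{\cP(S)}$ contains $0$ and is computable in FPT time.

For a relation with profile $x$, the least number of users whose removal destroys all satisfying plans is
\[
\rho(x)=\min_{b\in\mathcal B}\ \sum_{T:\,b_T<k}(x_T-b_T)^+ .
\]
Indeed, reducing $x_T$ to at most $b_T$ for all $T$ with $b_T<k$ gives a blocked profile. Conversely, if $y\le x$ is blocked, then $b=\min(y,k)$ lies in $\mathcal B$ and its sum is at most $|x-y|$.

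Thus the type $g(x)=(\tau+1-\rho(x))^+$ vanishes exactly when $\tau$ removals can be tolerated. On the coordinates that are at least $k$, each sum above is affine when the other coordinates are fixed. There $g$ is a maximum of affine functions, so $g$ is $(k,1)$-convex for every $\tau$.

Let $M$ exceed all values of $w$. Add the constraint $Mg$, and add $M[T\not\subseteq\hat A(u)]$ to $\omega(u,T)$. The relations of weight less than $M$ are now exactly the $\tau$-resilient extended plans. They are complete and keep their weights. Apply Theorem~\ref{thm:alg} with $\max(h,k)$ and $q$.
\end{proof}

\section{Mixed integer formulations}\label{sec:mip}

The user-profile formulation of~\cite{CEGKM} has $n2^k$ binary variables. We ask when the number of integer variables can be made independent of $n$. A \emph{formulation} of an instance is a mixed integer program with a linear objective and a convex relaxation, whose variables include $x_T$ for $T\in\cP(R)$. Its feasible values of $x$ must be the complete profiles. For each of these, the least objective value must be the weight $W(x)$ of a cheapest relation with that profile.

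\begin{theorem}\label{thm:mip}
Let $\Gamma$ be a hereditary class of bounded sensitivity.
\begin{enumerate}
\item If $\Gamma$ is periodically convex, there is a function $f$ such that every instance of \vapep$\ev\Gamma$ has a linear formulation with at most $f(k)$ integer variables. If $\Gamma$ has bounded arity, its size is at most $f(k)$ times a polynomial.
\item Otherwise there is a fixed $k$ such that, for infinitely many $n$, some instance with $k$ resources and $n$ users needs $\log_2n-\cO(1)$ integer variables in every formulation, of any size.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, use the cells $X=x^X+q'\N^{J(X)}$ from the proof of Theorem~\ref{thm:alg} for which $x^X$ is a complete profile. Take binary variables $b_X$ with sum $1$ and integer variables $\xi_T$, subject to
\[
0\le\xi_T\le n\sum_{X:\,T\in J(X)}b_X,\qquad x=\sum_Xb_Xx^X+q'\xi .
\]
Add the continuous variables, constraints and cost of~\eqref{eq:transport}. For each constraint $c$, each cell $X$ and each $y\in\pi_c(X)$ with $|y|\le n$, add a continuous variable $\lambda_{c,X,y}\ge0$ of cost $p_cg_c(y)$. Require
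\[
\sum_y\lambda_{c,X,y}=b_X,\qquad\sum_{X,y}\lambda_{c,X,y}\,y=\pi_cx .
\]
By Lemma~\ref{lem:jensen}, the least total cost of the variables belonging to $c$ is $p_cg_c(\pi_cx)$.

For the second part we use the midpoint argument of Lubin, Vielma and Zadik~\cite{LVZ}. Take $d$, $v$ and $F$ from Lemma~\ref{lem:witness}. Consider the instance with $d$ resources, $n=N|v|$ users, $\omega=0$, and the constraints that make up $F$. The profiles $x^N(j)$, $0<j<N$, are complete, and $W$ is strictly concave along them.

Suppose a formulation has $p$ integer variables, with $2^{p+1}<N-1$. Choose an optimal solution for each of these profiles. Two of them, say for $j\ne j'$, agree in the parity of the index and of every integer variable. Their midpoint is feasible, has profile $x^N((j+j')/2)$, and has objective value below $W$ at that profile. This is a contradiction.
\end{proof}

\section{Related work and discussion}\label{sec:related}

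Berg\'e \emph{et al.}~\cite{BCGW} and Crampton \emph{et al.}~\cite{CEGKM} derived tractability from the existence of small solutions. The latter paper introduced user profiles and the matching computation behind~\eqref{eq:transport}, and proved hardness for one specially designed family of user-independent constraints. Theorem~\ref{thm:flat} shows that their sufficient condition is exact for hereditary flat classes. Theorem~\ref{thm:main} identifies what replaces it for hereditary classes of bounded sensitivity once linear lower bounds are present.

Workflow resiliency goes back to Wang and Li~\cite{WL}. Crampton, Gutin, Karapetyan and Watrigant~\cite{CGKW} showed that, for user-independent constraints, it can be decided in FPT time in $k+\tau$. Fong~\cite{Fong} argued that $\tau$ should not be regarded as small. Theorem~\ref{thm:res} does without this parameter for removals made before execution, and optimizes over all resilient extended plans.

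Our algorithm follows an established pattern. Bredereck \emph{et al.}~\cite{BFNST} used mixed integer programs with few integer variables and convex constraints for weighted covering problems. The term periodic convexity is taken from Ligthart~\cite{Lig}, who proved the property for value functions of separable convex integer programs and combined the guessing of residues with Theorem~\ref{thm:vgzc}. That approach led to FPT algorithms for 4-block integer programming~\cite{KLL,JOW}.

Ligthart also passes from convexity along lines to convexity in higher dimension, using exchanges along the Graver basis of a given matrix. Steps 2 to 4 of Lemma~\ref{lem:uniform} are in the spirit of such exchange arguments. In our setting there is no matrix, and the modulus initially depends on the direction. Both the finite set of directions and the common modulus have to be derived from the absence of concave progressions. This converse direction is the new part of the work.

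On the side of hardness, bipartite general factor problems with arbitrary degree lists were studied with a similar parameter by Gutin \emph{et al.}~\cite{GKSSY}. Herrmann proved that separable concave integer quadratic programming is W[1]-hard in the number of variables; see the account in~\cite{AH}. Encoding edges by distinct pairwise sums, as in Lemma~\ref{lem:red}, is a standard device.

\section{Concluding remarks}\label{sec:concl}

For hereditary classes we have found the exact reason for tractability of \vapep\ in two settings, with hardness under non-uniform reductions. With flat penalties it is the existence of small solutions. With bounded sensitivity and linear lower bounds it is periodic convexity. One practical consequence is that the pricing of a rule matters: a staffing requirement is tractable when each missing user is charged for, and hard when any shortfall incurs one fixed charge.

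Several cases remain open. We do not classify non-hereditary classes, classes of unbounded sensitivity, or classes of bounded sensitivity that are not flat and lack the linear lower bounds. Lemma~\ref{lem:uniform} uses compactness and gives no explicit bound on the modulus. Finally, the running time in Theorem~\ref{thm:alg} is doubly exponential in $k$, and we have not tested the formulation of Section~\ref{sec:mip} experimentally.

\end{document}
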